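# When do pairwise assumptions determine a sparse coding dictionary?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangamani et al. study ReLU autoencoders on data $y=A^*x^*$, where $A^*\in\mathbb R^{n\times h}$ is incoherent and $x^*$ is nonnegative and $k$-sparse. Their assumptions on the randomness of $x^*$ involve only single coordinates and pairs of coordinates. We ask whether the distribution of $y$ then determines $A^*$ at all.

For well-spread dictionaries the answer changes at $k\asymp(n^2/h)^{1/3}$. Below this sparsity, any two dictionaries that generate the same data agree up to a vanishing error. A constant factor above it, we construct two that generate exactly the same data, although a quarter of the columns of one are nearly orthogonal to all columns of the other. For very incoherent dictionaries we find the exact threshold, and we show that beyond it the autoencoder can reach zero loss without finding any column of $A^*$. Finally, for such dictionaries and $k=h^p$ with $p<1/2$, we bound the number of columns compatible with the data by an explicit polynomial. Under a one-sided version of the pair assumption, this bound is asymptotically attained for infinitely many $p$.

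## 1 Introduction

In dictionary learning one observes sparse combinations $y=A^*x^*$ of the columns, or *atoms*, of an unknown matrix, and tries to recover the atoms. Any recovery guarantee presupposes that only one dictionary explains the data.

Existing results secure this through assumptions on the code. Arora, Ge and Moitra [2] bound the $\ell$-wise moments of the support and reach sparsity $h^{(\ell-1)/(2\ell-1)}$ for independent centered values. For arbitrary values they reach at most $h^{1/4}$, using third moments. Weaker support conditions appear in [3, 4], where the nonzero values are centered and random. The sum-of-squares method of [5] constrains higher moments of the code. Deterministic uniqueness theorems need many samples in general position on each support [6], or a scattering condition [7].

The analysis of autoencoders by Rangamani et al. [1] assumes much less. Supports need only be uniform on singletons and pairs, and the nonnegative values need only be uncorrelated. For $k=h^p$, $p<1/2$, and small coherence, that paper shows that points near $A^*$ are asymptotically critical for the squared loss. Later work studies training dynamics [8, 9] and failures of particular objectives [10]. To our knowledge, nobody has determined when the assumptions of [1] single out $A^*$.

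**Our main result is that, for well-spread dictionaries, these assumptions determine the dictionary up to sparsity of order $(n^2/h)^{1/3}$, and no further.** We also treat the more incoherent regime of the main theorem of [1], and measure how much ambiguity remains once uniqueness fails.

Several ingredients are borrowed. The graph joining samples with overlapping supports comes from [2], and intersecting spans of supports is a device of [6]. For Steiner systems, the bound $k^3-2k^2+2k$ on designs with unexpected maximum cliques, and its attainment by projective 3-space, are classical ([11], [12, Section 5.3]; see also [13]). Theorem 3.3 extends that bound to all pairwise uniform distributions and transfers it to dictionaries. Our constructions use Reed–Solomon product codes, the design-theoretic notion of a trade, and orthogonal spreads [14, 15].

### 1.1 A motivating example in four dimensions

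Let $y=e_i+e_j\in\mathbb R^4$ for a uniformly random pair $i\ne j$. The vectors $B_l=\frac12\mathbf 1-e_l$ are orthonormal, and $e_1+e_2=B_3+B_4$. The same holds for every pair and its complement. So $y$ is also the sum of a uniformly random pair of the $B_l$, and no amount of data distinguishes the two bases. The question is whether such coincidences survive when $k$ is far smaller than $h$ and every pair of atoms must occur equally often.

## 2 The model and its distributional assumptions

A *model* consists of a matrix $A\in\mathbb R^{n\times h}$ and a random code $x$ with support $S$. It generates $y=Ax$. Following [1], we require:

- **(A1)** The atoms $A_i$ are unit vectors, and $|\langle A_i,A_l\rangle|\le\kappa$ for $i\ne l$. In [1], $\kappa=h^{-\xi}$.
- **(A2)** $|S|\le k$, where $2\le k<h$. For all $i\ne l$, $\mathbb P[i\in S]=q_1>0$ and $\mathbb P[i,l\in S]=q_2$.
- **(A3)** Given $S$, the values $x_i$, $i\in S$, are uncorrelated. They lie in $[a,b]$ with $a>0$, and have mean $m_1$ and second moment $m_2$.

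A code is *binary* if all its nonzero values equal $1$. We also record a number $\Lambda$ such that
$$\sum_{l=1}^h\langle A_i,A_l\rangle^2\le\Lambda\qquad\text{for all } i.$$
One may always take $\Lambda=1+h\kappa^2$ or $\Lambda=\|A\|^2$, and necessarily $\Lambda\ge\max\{1,h/n\}$. We call a dictionary *well spread* if $\Lambda=O(h/n)$. Tight frames are examples.

Two models are *twins* if they have the same parameters $n,h,k,\kappa,\Lambda,q_1,q_2,a,b,m_1,m_2$ and give the same law to $y$. We write the second model as $y=Bz$, with support $T$. We couple the two codes through $y$, so that $Ax=Bz$ almost surely. The event $\{i\in S\}$ is the *star* of atom $i$.

Since $(h-1)q_2=\mathbb E[(|S|-1)\mathbf 1_{i\in S}]$, we have
$$\lambda:=\frac{q_2}{q_1}\le\frac{k-1}{h-1}\le\frac kh. \tag{1}$$
Direct calculation gives
$$\mathbb E[y\,\mathbf 1_{i\in S}]-\lambda\,\mathbb Ey=m_1(q_1-q_2)A_i, \tag{2}$$
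$$\mathbb E[yy^\top]=(m_2q_1-m_1^2q_2)AA^\top+\frac{q_2}{q_1^2}\,\mathbb Ey\,\mathbb Ey^\top. \tag{3}$$
So a star determines its atom, and twins satisfy $AA^\top=BB^\top$.

The autoencoder of [1] computes $\hat y=W^\top\mathrm{ReLU}(Wy-\epsilon)$ with $W\in\mathbb R^{h\times n}$. Its loss is $\frac12\mathbb E\|\hat y-y\|^2$.

## 3 Main Results

### 3.1 The sparsity threshold for identifiability

**Theorem 3.1.** There are constants $c,C>0$, depending only on $b/a$, with the following property. Suppose that $\kappa\le c$ and $k^3\Lambda^2\le ch$. Then the atoms of any twins can be numbered so that
$$\|A_j-B_j\|^2\le Ck\sqrt{\Lambda/h}\le Ck^{-1/2}\qquad\text{for all } j.$$
If also $k\kappa\le a/(4b)$, then $A=B$.

For well-spread dictionaries, the sparsity condition says that $k$ is at most a small multiple of $(n^2/h)^{1/3}$. This is sharp up to the constant at every polynomial overcompleteness between $h=n$ and $h=n^2$.

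**Theorem 3.2 (The Main Theorem).** Fix $0<p<1/3$. For some $\xi>0$ and infinitely many $h$, there are twins with binary codes and
$$k\asymp h^p\asymp(n^2/h)^{1/3},\qquad \Lambda\asymp h/n,\qquad\kappa=h^{-\xi},\qquad q_1\asymp k/h,$$
in which $(\frac14-o(1))h$ atoms of $A$ have inner product $O(1/k)$ with every atom of $B$.

### 3.2 Very incoherent dictionaries and the autoencoder

The main theorem of [1] assumes $p<1/2$ and $\xi>2p$. For fixed $a,b$ and large $h$, this implies $h\ge2k^2$ and
$$b^2k^2\kappa<a^2/2. \tag{4}$$

**Theorem 3.3.** Assume (4).

1. If $m_2>m_1^2$ and $h\ge2k^2$, then twins have the same atoms.
2. If $m_2=m_1^2$ and $h>k^3-2k^2+2k$, then twins have the same atoms.
3. If $k-1$ is a prime power and $n=h=k^3-2k^2+2k$, there are twins with binary codes, $|S|=k$ and $\kappa=0$, such that $|\langle A_i,B_j\rangle|\le1/k$ for all $i,j$.

**Corollary 3.4.** For each $p\in[1/3,1/2)$ there are models with binary codes, $n=h\to\infty$, $\kappa=0$, $k\asymp h^p$ and $q_1\asymp k/h$ for which the following holds. For every scalar bias $\epsilon\ge0$, the autoencoder has a global minimizer of loss zero whose rows all have cosine $O(\sqrt{k/h})$ with every atom.

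### 3.3 Counting the atoms compatible with the data

Under (4), $i\in S$ exactly when $\langle A_i,y\rangle>a/2$. A star is therefore an event about $y$, and we identify stars that differ by a null set.

Call a model *relaxed* if (A2) only requires $\mathbb P[i,l\in S]\le q_2$. Put $\theta=kq_2/q_1$.

**Theorem 3.5.** Fix the law of $y$ and parameters satisfying (4) and $\theta<1$. The relaxed models that generate this law have, in total, at most
$$M=\prod_{m=0}^\infty\Big(1+\frac{\theta^m}{q_1}\Big)$$
distinct stars. In particular, a model and all its twins have at most $M$ distinct atoms. If $k\asymp h^p$ with $p<1/2$, $q_1\asymp k/h$ and $q_2=O(q_1^2)$, then
$$M=O\big(h^{\gamma(p)}\big),\qquad\gamma(p)=\sum_{m\ge0}\max\{0,\;1-p-m(1-2p)\}.$$

Conversely, let $D\ge2$ be even and $p=(D-1)/(2D-1)$. There is a sequence of laws, with $k\asymp h^p$, $\kappa=0$, $q_1=k/h$ and $q_2=q_1^2$, whose relaxed models have $(1-o(1))M$ stars. Atoms with different stars have inner product $o(1)$.

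The exponent $\gamma(p)$ equals $1$ for $p\le1/3$ and $3p$ for $1/3\le p\le2/5$. It grows like $1/(8(1-2p))$ as $p\to1/2$. Its breakpoints are the sparsity exponents of [2].

**Roadmap.** Sections 4 and 5 prove Theorems 3.1 and 3.2. The second proof uses two lemmas that are proved in the Appendix. Section 6 proves Theorem 3.3 and its corollary, and Section 7 proves Theorem 3.5.

## 4 Sufficiently sparse codes determine the dictionary (Proof of Theorem 3.1)

Put $\alpha=a/(8b)$ and $\eta=k\sqrt{\Lambda/h}$, so that $\eta^2\le c/k$. The second part of the next lemma says that a large correlation with $y$ nearly always comes from a single atom.

**Lemma 4.1.** Let $w$ be an atom of either twin. Then, for every $i$,
$$\mathbb E\big[\,|\langle w,y\rangle-x_i\langle w,A_i\rangle|\,\mathbf 1_{i\in S}\big]\le b\eta q_1. \tag{5}$$
Moreover,
$$\mathbb P\big[\langle w,y\rangle\ge a/2,\text{ and }|\langle w,A_i\rangle|<\alpha\text{ for all }i\in S\big]\le\frac{k^3\Lambda^2}{8\alpha^4h}\,q_1. \tag{6}$$
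The same bounds hold with $(B,z,T)$ in place of $(A,x,S)$.

*Proof.* Let $u=A^\top w$. Since $AA^\top=BB^\top$, we have $\|u\|^2\le\Lambda$. The left side of (5) is at most $bq_2\|u\|_1\le bq_2\sqrt{h\Lambda}$, and (1) gives (5).

For (6), let $v_i=|u_i|$ if $|u_i|\ge2\alpha/k$, and $v_i=0$ otherwise. Then $\|v\|_1\le k\Lambda/(2\alpha)$. On the event in (6) we have $\sum_{i\in S}|u_i|\ge4\alpha$, and so $\sum_{i\in S}v_i\ge2\alpha$. Each term is below $\alpha$. Hence
$$\sum_{i\ne l\in S}v_iv_l\ge\Big(\sum_{i\in S}v_i\Big)\Big(\sum_{i\in S}v_i-\alpha\Big)\ge2\alpha^2.$$
The left side has expectation at most $q_2\|v\|_1^2$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.1.* Throughout, $c$ is small enough in terms of $\alpha$.

**Matching the stars.** Fix $j$ and let $H=\{i:|\langle A_i,B_j\rangle|\ge\alpha\}$. Gershgorin's theorem gives $\alpha^2|H|\le1+\kappa|H|$, so $|H|\le2/\alpha^2$.

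By (5) for the second model, $\mathbb P[j\in T,\ \langle B_j,y\rangle<a/2]\le q_1/4$. By (6), $\mathbb P[\langle B_j,y\rangle\ge a/2,\ S\cap H=\emptyset]\le q_1/4$. Thus $\mathbb P[j\in T,\ S\cap H\ne\emptyset]\ge q_1/2$. For some $i\in H$, the event $E=\{i\in S,\ j\in T\}$ therefore has probability at least $\alpha^2q_1/4$.

**Matching the atoms.** Put $d=1-\langle A_i,B_j\rangle=\frac12\|A_i-B_j\|^2$. Apply (5) in both models, to $w=A_i$ and to $w=B_j$. It shows that on $E$, the variable $\langle A_i-B_j,y\rangle$ is within $2b\eta q_1$ in $L^1$ of both $x_id$ and $-z_jd$. Hence
$$2ad\,\mathbb P[E]\le4b\eta q_1,$$
which gives $\|A_i-B_j\|^2\le C\eta$. Incoherence of $B$ makes $j\mapsto i$ injective. We renumber so that $i=j$.

**Exact equality.** Assume $k\kappa\le a/(4b)$, and let $u=A^\top(A_j-B_j)$. Then $\|u\|\le2\sqrt\Lambda$ and $u_j=d\le\alpha$.

If $j\in S\setminus T$, then $\langle A_j,y\rangle\ge3a/4$ and $\langle B_j,y\rangle\le a/4$, so $\sum_{i\in S}|u_i|\ge4\alpha$. Discard the entry $u_j$ and all entries of size below $\alpha/k$. The remaining entries have $\ell_1$ norm at most $k\|u\|^2/\alpha$, and they contribute at least $2\alpha$ to that sum. By Markov's inequality,
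$$\mathbb P[j\in T\setminus S]=\mathbb P[j\in S\setminus T]\le\frac{q_2k\|u\|^2}{2\alpha^2}.$$
Subtract the two versions of (2), apply $A^\top$, and use $\|A^\top y\|\le bk\sqrt\Lambda$. This gives
$$m_1(q_1-q_2)\|u\|\le\frac{bq_2k^2\sqrt\Lambda}{\alpha^2}\|u\|^2\le\frac{2b}{\alpha^2}\cdot\frac{k^3\Lambda}{h}\,q_1\|u\|.$$
For small $c$ this forces $u=0$. In particular $d=0$. ∎

## 5 Two overcomplete dictionaries can generate the same data (Proof of Theorem 3.2)

A grid is both the union of its rows and the union of its columns, which gives two sparse representations of one vector. The difficulty is to make *every* pair of atoms occur with exactly the same probability, in both dictionaries at once.

### 5.1 The atoms

Let $F$ be the field of order $N$, a large power of $2$. Let $s$ be a power of $2$ with $s\asymp N^{2p/(1-p)}$. Both $s$ and $N/s$ grow polynomially in $N$. Put $I_0=s\max\{s^{-1/2},(s/N)^{1/2}\}$.

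**Lemma 5.1.** For large $N$ there are additive subgroups $\Gamma_1,\Gamma_2\subset F$ of order $s$ such that $|\Gamma_e\cap\alpha\Gamma_{e'}|\le I_0$ whenever $\alpha\in F\setminus\{0\}$ and $(e',\alpha)\ne(e,1)$.

The proof is in Appendix A.

Choose $V\subseteq\Gamma_1$ of size $t=\lceil s(N-s)/(N-1)\rceil=(1-o(1))s$. A *cell* is a point of $V\times V\times F$. Let $\mathcal L$ be the set of $N^2$ polynomials over $F$ of degree at most one. For $u,v\in V$ and $f\in\mathcal L$, we use four kinds of sets of cells.

- *Rows:* $R(u,f)=\{(u,v,f(v)):v\in V\}$.
- *Bent rows:* the images of rows under the involution $\tau(u,v,\zeta)=(u,v,\zeta+v^2)$.
- *Columns:* $C(v,f)=\{(u,v,f(u)):u\in V\}$.
- *Fibres of type $e\in\{1,2\}$:* the sets $\{(u,v)\}\times(\zeta+\alpha\Gamma_e)$ with $\zeta\in F$ and $\alpha\ne0$.

By Lemma 5.1, a fibre determines $e$ and $\alpha$. The map $\tau$ permutes the columns and permutes the fibres.

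The dictionary $A$ consists of the rows, columns and fibres. The dictionary $B$ consists of the bent rows, columns and fibres. Each has
$$h=2tN^2+2t^2N(N-1)/s=(4+o(1))sN^2$$
members, and there are $tN^2$ rows.

A *trade* is a pair $(S,T)$ of subcollections of $A$ and $B$ with two properties. First, they cover each cell equally often. Second, after their common members are removed, each contains either no fibres, or exactly one fibre over each $(u,v)$, $v\in V$, for a single $u$.

**Lemma 5.2.** These sets can be assigned unit vectors in $\mathbb R^n$, $n=t^2N$, so that:

1. $A\mathbf 1_S=B\mathbf 1_T$ for every trade;
2. both dictionaries have $\kappa=O(I_0/s)$ and $\Lambda=O(N/s)$;
3. every row has inner product $O(1/s)$ with every atom of $B$.

The proof is in Appendix B.

### 5.2 The distribution

Put $k=8s$. We assign nonnegative weights to trades with $|S|,|T|\le k$. The *mass* of an atom, or of a pair of atoms, is the total weight of the trades whose $S$ contains it. We will make every pair mass equal to $1$ and all atom masses equal. Every count below holds equally for $T$, with bent rows in place of rows.

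Divide the atoms into *groups*: rows with the same $u$, columns with the same $v$, and fibres with the same $(u,e)$. A fibre group has $tN(N-1)/s=(1-o(1))N^2$ members, which is fewer than $N^2$.

Call a nonzero $g\in\mathcal L$ *singular* if it has a root in $\Gamma_1$, and *regular* otherwise. Both classes are preserved by nonzero scaling and by the shifts $g\mapsto g(\cdot+u)$, $u\in V$. Put $\omega(g)=1$ for singular $g$ and $\omega(g)=\omega_0$ for regular $g$, where $\omega_0$ is fixed by
$$\sum_{g\ne0}\omega(g)=N^2/2.$$
Only $s(N-1)$ polynomials are singular, so $\omega_0=\frac12+o(1)$.

**Step 1: pairs from different groups.** Choose a uniformly random polynomial $G(u,v)$ of degree at most one in each variable. Independently, choose $g\neq 0$ with probability $2\omega(g)/N^2$. Consider the graphs of $G(u,v)$ and $G(u,v)+g(u+v)$ over $V\times V$. Counted with multiplicity, they decompose into a set $\mathcal R$ of $2t$ distinct rows, and also into a set $\mathcal C$ of $2t$ distinct columns.

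For $u\ne u'$, the polynomials $G(u,\cdot)$ and $G(u',\cdot)$ are independent and uniform. Hence $\mathcal R$ contains:

- a given row with probability $2/N^2$;
- two given rows from different groups with probability $4/N^4$;
- two distinct rows $R(u,f)$ and $R(u,f')$ with probability $4\omega(f+f')/N^4$.

The same probabilities hold for columns, in $\mathcal C$ and in $\tau\mathcal C$.

Next form a random set $\mathcal F$ of fibres. Independently for each fibre group, pad it with dummies to size $N^2$, select a uniformly random pair, and discard any dummies. Let $(\mathcal R',\mathcal C')$ be a copy of $(\mathcal R,\mathcal C)$, with the two copies and $\mathcal F$ independent. Give total weight $N^4/4$ to the random trade
$$S=\mathcal R\cup\tau\mathcal C'\cup\mathcal F,\qquad T=\mathcal C\cup\tau\mathcal R'\cup\mathcal F.$$

Now every atom has mass $N^2/2$, and every pair from different groups has mass exactly $1$. Within a group, a pair of rows or columns has mass $\omega(f+f')$. A pair of fibres has mass $\rho_0=N^2/(2(N^2-1))$. In every later trade, each of $S$ and $T$ lies within one group.

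**Step 2: pairs of rows and pairs of columns.** For $u\in V$, $e\in\{1,2\}$ and $f,g\in\mathcal L$ with $g\ne0$, put
$$\mathcal P=\{R(u,f+\zeta g):\zeta\in\Gamma_e\},$$
$$\mathcal D=\big\{\{(u,v)\}\times(f(v)+g(v)\Gamma_e):v\in V,\ g(v)\ne0\big\}.$$
If $g$ is regular, then $\mathcal P$ and $\mathcal D$ cover the same cells, and we add the trades $(\mathcal P,\mathcal D)$ and $(\tau\mathcal D,\tau\mathcal P)$. We also add the trade with $S=T=\{C(u,f+\zeta g):\zeta\in\Gamma_e\}$. If $g$ is singular, we add only $(\mathcal D,\mathcal D)$. For each $(u,e,f,g)$, each added trade receives weight
$$w_0=\frac{1-\omega_0}{2s(s-1)}.$$

Two rows of one group with regular difference lie in $\mathcal P$ for exactly $2s(s-1)$ choices of $(e,f,g)$, all with $g$ regular. Two rows with singular difference gain nothing. So every pair of rows now has mass $1$, and the same holds for columns. Every row and column gains the same atom mass, namely
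$$2sw_0(N-1)(N+1-s)=(\tfrac12+o(1))N^2/s. \tag{7}$$

Two fibres of one group with different $v$ determine $g$ and leave $s^2$ choices of $f$. This is true for both $\mathcal D$ and $\tau\mathcal D$. Such a pair gains mass $\rho_1=s^2w_0=\frac14+o(1)$. Pairs with the same $v$ gain nothing. Each fibre gains atom mass $sN^2w_0=(\frac14+o(1))N^2/s$.

**Step 3: pairs of fibres.** The remaining trades have $S=T$. Among the $N(N-1)/s$ fibres with a given $(u,e,v)$, take a uniformly random $k$-subset, weighted so that each pair gains $\rho_1$. In each whole fibre group, take a uniformly random $k$-subset, weighted so that each pair gains $1-\rho_0-\rho_1=\frac14+o(1)$. All pair masses now equal $1$.

If uniform $k$-subsets of an $m$-set give mass $\rho$ to each pair, they give mass $\rho(m-1)/(k-1)$ to each element. So each fibre gains $(\frac1{32}+o(1))N^2/s$ in this step. Its gain over Steps 2 and 3 is $(\frac9{32}+o(1))N^2/s$, which is less than (7). Trades consisting of a single fibre make up the difference exactly.

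*Proof of Theorem 3.2.* Step 1 has weight $N^4/4$. The single fibres have weight $O(N^4)$, and all other trades have weight $O(N^4/s)$. Normalize the weights to a probability distribution, and set $x=\mathbf 1_S$ and $z=\mathbf 1_T$.

Both codes satisfy (A2) and (A3) with the same parameters, and $q_1\asymp N^{-2}\asymp k/h$. By Lemma 5.2, $Ax=Bz$, the coherence is polynomially small, and the rows are nearly orthogonal to all of $B$. Finally,
$$k\asymp s,\qquad h\asymp sN^2,\qquad n\asymp s^2N.$$
Hence $k\asymp h^p$, $\Lambda\asymp h/n$ and $k^3\asymp n^2/h$. ∎

## 6 The exact threshold for very incoherent dictionaries (Proof of Theorem 3.3)

Two samples satisfy $|\langle y,y'\rangle-\langle x,x'\rangle|\le b^2k^2\kappa$. So (4) gives
$$S\cap S'\ne\emptyset\iff\langle y,y'\rangle>a^2/2\iff T\cap T'\ne\emptyset. \tag{8}$$
Also, if $|S_0|\le k$ and $i\notin S_0$, a union bound gives
$$\mathbb P[S\cap S_0\ne\emptyset\mid i\in S]\le k\lambda=\theta. \tag{9}$$
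Below we consider only values of $(S,T)$ that have positive probability.

*Proof of part 1.* Here $\theta\le1/2$. For a support $S_0$, let $\bar T(S_0)$ be the union of the sets $T$ that occur with it, and let $m=|\bar T(S_0)|$. By (8), if $T$ meets $\bar T(S_0)$, then $S$ meets $S_0$. The second moment inequality gives
$$\frac{mq_1}{1+m\lambda}\le\mathbb P[T\cap\bar T(S_0)\ne\emptyset]\le kq_1.$$
Therefore $m\le2k$.

Given $S=S_0$, the nonzero values have covariance $(m_2-m_1^2)I$, which is nonsingular. So each $A_i$ with $i\in S_0$ lies in the span of $\{B_j:j\in\bar T(S_0)\}$. By (4) and Gershgorin's theorem, any $4k$ atoms of $B$ are linearly independent. The expansion of $A_i$ is therefore the same for all $S_0\ni i$.

Choose $j$ appearing in this expansion. Then $j\in\bar T(S_0)$ for every $S_0\ni i$. Whenever $j\in T$, the set $S$ thus meets every support containing $i$, and (9) forces $i\in S$. The two stars have equal probability, so they coincide. By (2), $A_i=B_j$. ∎

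*Proof of part 2.* Rescale so that the codes are binary. Since $k^2\kappa<1/2$, rounding $\langle y,y'\rangle$ shows that $|S\cap S'|=|T\cap T'|$. In particular $|S|=|T|$.

Suppose that $B_j$ is not an atom of $A$. Put $\pi_i=\mathbb P[i\in S\mid j\in T]$. For each value $(S_0,T_0)$,
$$\sum_{i\in S_0}\pi_i=\mathbb E\big[|T_0\cap T|\ \big|\ j\in T\big]=\lambda|S_0|+(1-\lambda)\mathbf 1_{j\in T_0}. \tag{10}$$
By (2), no star of $A$ equals $\{j\in T\}$. All stars have probability $q_1$, so every $i$ belongs to some $S_0$ with $j\notin T_0$. Then (10) gives $\pi_i\le k\lambda$ for all $i$.

Now apply (10) with $j\in T_0$. It gives $1-\lambda\le k(k-1)\lambda$. Together with (1), this yields
$$h\le1+(k-1)(k^2-k+1)=k^3-2k^2+2k,$$
a contradiction. ∎

*Proof of part 3.* Let $Q=k-1$. Projective 3-space over $\mathbb F_Q$ has $h=(Q+1)(Q^2+1)$ points and equally many planes. Let $P$ be its plane–point incidence matrix, let $J$ be the all-ones matrix, and put
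$$O=\frac1Q\Big(P-\frac{J}{Q+1}\Big).$$
The identities $PP^\top=Q^2I+(Q+1)J$ and $PJ=(Q^2+Q+1)J$ give $OO^\top=I$. The entries of $O$ have absolute value at most $1/k$.

Choose a uniformly random line. Let $S$ be its set of points and $T$ the set of planes containing it. Both have size $k$. Two points determine a unique line, as do two planes, so (A2) holds for both. A plane contains either one point of the line or all of them, so $O\mathbf 1_S=\mathbf 1_T$. Take $A=I$ and $B=O^\top$. ∎

*Proof of Corollary 3.4.* Write $h_0,k_0$ for the parameters just constructed. Take the direct sum of $r\asymp Q^{(3p-1)/(1-p)}$ copies. Independently in each copy, choose a uniform line with probability $h_0(k_0-1)/(k_0(h_0-1))$, and choose the empty support otherwise.

The support indicators are then pairwise independent in both models. So we have twins with $h=rh_0$, $k=rk_0\asymp h^p$ and $q_1\asymp k/h$. Inner products between the two dictionaries are at most $1/k_0=O(\sqrt{k/h})$.

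Choose $\sigma>0$ with $\sigma(\sigma-\epsilon)=1$, and put $W=\sigma B^\top$. Then $\hat y=\sigma(\sigma-\epsilon)B\mathbf 1_T=y$ on every sample. ∎

## 7 Only polynomially many atoms fit the data (Proof of Theorem 3.5)

*The upper bound.* We use a random process that selects each star with probability at least $1/M$. This follows the pattern of the contraction bound on the number of minimum cuts [16].

Call $y$ and $y'$ adjacent if $\langle y,y'\rangle>a^2/2$. Let $K_0=\mathbb R^n$. Given $y_1,\dots,y_m$, let $K_m$ be their common neighborhood, and draw $y_{m+1}$ from the data law conditioned on $K_m$. Stop if $K_m$ is null. This process does not depend on the model.

Fix a star $E$ of any relaxed model. Both (8) and (9) remain valid for that model. By (8), the points of $E$ are mutually adjacent. So the probability that the first $r$ draws lie in $E$ is
$$\mathbb E^{E}\prod_{m=0}^{r-1}\frac{q_1}{\mathbb P[K_m]},$$
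where under $\mathbb E^E$ the points $y_1,y_2,\dots$ are independent samples conditioned on $E$.

By (9), a sample outside $E$ is adjacent to $m$ such points with probability at most $\theta^m$. Hence $\mathbb E^E\,\mathbb P[K_m]\le q_1+\theta^m$. A product of reciprocals is convex on the positive orthant. By Jensen's inequality, the process stays in $E$ forever with probability at least $1/M$.

For distinct stars $E,E'$, the probability of staying in both for $r$ steps is at most $(\mathbb P[E\cap E']/q_1)^r$. This tends to zero. So the events of staying forever in different stars are almost surely disjoint, and there are at most $M$ stars.

For twins, (2) converts this into a bound on atoms. The formula for $\gamma$ follows from $\theta=O(h^{2p-1})$ and $q_1\asymp h^{p-1}$. Only boundedly many factors of $M$ are unbounded, and the product of the others is $O(1)$.

*The lower bound.* Let $Q$ be a power of $2$, and equip $\mathbb F_Q^{2D}$ with a hyperbolic quadratic form. We use two classical facts.

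- For even $D$ there is an *orthogonal spread*: a family of $Q^{D-1}+1$ totally singular $D$-dimensional subspaces that partitions the nonzero singular vectors [14, 15].
- There are $\prod_{m=0}^{D-1}(Q^m+1)$ totally singular $D$-dimensional subspaces. By Witt's theorem, the isometry group is transitive on them, so each belongs to some spread.

Given a spread, index atoms by the cosets of its members. For a uniform $v\in\mathbb F_Q^{2D}$, let $S(v)$ be the set of cosets containing $v$. Then $k=Q^{D-1}+1$, $h=kQ^D$ and $q_1=Q^{-D}$. Every pair probability is $0$ or $q_1^2$.

For $v\ne v'$, the size of $S(v)\cap S(v')$ is $1$ if $v-v'$ is singular and $0$ otherwise. So the Gram matrix of the vectors $\mathbf 1_{S(v)}$ does not depend on the spread. Fix one spread to define $y=\mathbf 1_{S(v)}$. Every other spread then generates the same data with some orthogonal dictionary.

Thus every coset of every totally singular $D$-space is a star. As $Q\to\infty$, their number is $(2+o(1))Q^{D(D+1)/2}$. Since $\theta=(1+o(1))/Q$, the product $M$ has the same asymptotic value.

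Finally, an atom with star $E'$ is within $\sqrt\theta$ of $\mathbb E[y\mid E']$, because the other coefficients of this mean are at most $q_1$ and sum to at most $k$. If $A_i$ has star $E\ne E'$, then $\langle A_i,\mathbb E[y\mid E']\rangle=\mathbb P[E\mid E']$. This is at most $1/Q$ for two distinct cosets. So the corresponding atoms have inner product at most $1/Q+\sqrt\theta$ in absolute value. ∎

The restriction $p<1/2$ is necessary. If $S$ is a uniform line of a projective plane of order $Q$, the Gram matrix is invariant under every permutation of the lines. Every set of $Q+1$ lines is then a star of some twin.

## 8 Conclusion

**Assumptions on pairs of coordinates determine a well-spread dictionary up to sparsity of order $(n^2/h)^{1/3}$, and this order is sharp.** In the range $1/3\le p<1/2$ allowed in [1], recovery needs a further assumption, whatever the algorithm. Under the incoherence assumed in the main theorem there, positive variance of the nonzero values is enough to make the dictionary unique.

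Several questions remain. Our counterexamples use binary codes, and we do not know the threshold for codes of positive variance when (4) fails. The dictionaries of Theorem 3.2 have coherence at least of order $1/k$, so Theorem 3.1 may be improvable for highly overcomplete dictionaries with $p<\xi\le2p$. For $p>1/3$, we have proved Theorem 3.5 sharp only for relaxed models. Finally, our results concern the law of the data, and they leave sample complexity and training dynamics open.

# Appendix

## A Random subgroups have small intersections with their dilates (Proof of Lemma 5.1)

Let $U_1\oplus U_2$ be a vector space over $\mathbb F_2$ with $|U_1|=|U_2|=s$. Choose a uniformly random $\mathbb F_2$-linear map $L$ from this space to $F$, and put $\Gamma_e=L(U_e)$. With probability at least $1-2s/N$, the map is injective on both summands.

Fix $e,e',\alpha$ as in the lemma, and let
$$K=\{(x,x')\in U_e\times U_{e'}:Lx=\alpha Lx'\}.$$
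When $L$ is injective on both summands, $|K|=|\Gamma_e\cap\alpha\Gamma_{e'}|$. In that case each of $x$, $x'$ and $x+x'$ is an injective function on $K$. For $x+x'$ with $e=e'$, this uses $\alpha\ne1$.

Call a tuple of pairs *free* if all its entries together are linearly independent. Fix a constant $j$. A free tuple in $K$ of length below $j$ can be extended by all but at most $3\cdot4^{j-1}$ elements of $K$. So for large $N$, if $|K|>I_0$, then $K$ contains at least $(I_0/2)^j$ free $j$-tuples.

A given free $j$-tuple lies in $K$ with probability $N^{-j}$. The expected number of them is therefore at most $(s^2/N)^j$. By Markov's inequality, the probability that injectivity holds and $|K|>I_0$ is at most
$$\Big(\frac{2s^2}{NI_0}\Big)^j\le\big(2\sqrt{s/N}\big)^j.$$
This is $o(1/N)$ if $j$ is large enough in terms of $p$. A union bound over the at most $4N$ choices of $(e,e',\alpha)$ completes the proof. ∎

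## B Turning sets of cells into well-spread unit vectors (Proof of Lemma 5.2)

For a set of cells, define its *head* to be its indicator function minus the average of that function over the third coordinate. Rows, bent rows and columns have heads of squared norm $Z=t(1-1/N)$. Fibres have heads of squared norm $s(1-s/N)=Z-\beta$. By the choice of $t$,
$$0\le\beta\le\min\{1,s^2/N\},\qquad\text{so}\qquad\beta^2\le s^2/N.$$

Let $(\psi_v)_{v\in V}$ be the unit vertices of a regular simplex centered at the origin. Give a fibre over $(u,v)$ the *tail* $\sqrt\beta\,e_u\otimes\psi_v$, and give every other set the tail $0$. The vector of a set is $Z^{-1/2}(\text{head}\oplus\text{tail})$. These are unit vectors in a space of dimension $t^2(N-1)+t(t-1)\le n$.

**Trades.** Heads are linear in indicators, so the heads on the two sides of a trade have equal sums. The tails of unshared fibres cancel, because $\sum_v\psi_v=0$. This proves part 1.

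**Coherence.** Two distinct fibres share at most $I_0$ cells. Any other two distinct sets share at most two. Centering changes an inner product by at most $s^2/N\le I_0$, and tails change it by at most $1$. Hence $\kappa=O(I_0/s)$.

If one of the two sets is a row, centering contributes at most $s/N$ and tails contribute nothing. This proves part 3.

**The bound on $\Lambda$.** Let $\phi$ be a function on cells that sums to zero over each $\{(u,v)\}\times F$. For $v\ne v'$ and uniform $f\in\mathcal L$, the pair $(f(v),f(v'))$ is uniform on $F^2$. Therefore
$$\sum_{\text{rows }R}\langle\mathbf 1_R,\phi\rangle^2=N\|\phi\|^2.$$
The same identity holds for bent rows and for columns.

A cell lies in $N-1$ fibres of each type. Two distinct cells over the same $(u,v)$ lie together in $s-1$ fibres of each type. So the corresponding sum over the fibres of one type is $(N-s)\|\phi\|^2$.

Take $\phi$ to be the head of a fixed atom. Its squared normalized inner products with all heads of either dictionary then sum to at most $4N/Z$. The corresponding sum for tails is at most
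$$\frac{\beta^2}{Z^2}\cdot\frac{2N(N-1)}{s}\Big(1+\frac1{t-1}\Big)=O(N/s).$$
Since $Z\asymp s$ and $(x+x')^2\le2x^2+2x'^2$, we obtain $\Lambda=O(N/s)$. This completes part 2. ∎
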